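# How hidden layers share information: the exact task-wise Bayes risk of deep multitask neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitely wide multitask Bayesian neural network is a multitask Gaussian Process (GP), and its hidden weights carry no information between tasks. We determine how information is shared when the widths are proportional to the input dimension $d$ and the number of labels is proportional to the number of weights. We prove an asymptotically exact formula for the Bayes risk, task by task. It covers any depth, any tree of shared and private layers, all centered Lipschitz activations, and up to $O(d)$ tasks. Last-layer correlations and sample sizes are arbitrary, subject to a mild diversity condition. For activations with no linear component the formula is explicit. It is the learning curve of a multitask GP with one learned hyperparameter per hidden layer. As consequences, we identify a regime in which the fixed-kernel GP remains Bayes optimal, and we show that last-layer correlations can decide whether the hidden layers learn at all.

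## 1 Introduction

A multitask network has two ways of passing information between tasks: the output weights of different tasks can be correlated, and the tasks can read from the same hidden layers. Karthikeyan, Bharti and Rai [1] showed that, for fixed data and hyperparameters, only the first survives at infinite width. Hard parameter sharing becomes a GP with an Intrinsic Coregionalization Model (ICM) kernel. Their adaptive architecture, with independent bases, becomes a GP with a Linear Model of Coregionalization (LMC) kernel.

This leaves their motivating question open for networks that have enough data to learn features. How much does each task gain from the others, and how do the two mechanisms interact? We answer this for Gaussian inputs and labels drawn from the network's own prior. Our contributions are the following.

- We express the mutual information and the task-wise Bayes risks through a matrix denoising problem that involves no inputs, labels or nonlinear activations (Theorem 1).
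- For activations with no linear component, we solve that problem. The risks obey the learning-curve equation of an LMC multitask GP, whose hyperparameters minimize an explicit penalized criterion (Theorem 2). Under hard sharing, the spectrum of the last-layer correlations determines whether anything is learned (Corollary 1).
- For general activations and task covariances of rank $o(d)$, we show that the fixed-kernel multitask GP is Bayes optimal up to a positive number of labels per weight. With sufficiently many labels per weight, a nonlinear network beats every fixed kernel (Theorem 3).

## 2 Notations

Layers are the vertices of a fixed finite rooted tree, whose root $0$ is the input. We write $\ell^-$ for the parent of a hidden layer $\ell$, and $k\prec\ell$ when $k$ is a strict ancestor of $\ell$. Layer $\ell$ has width $H_\ell$, with $H_0=d$. Tasks are indexed by $t\in[T]$.

All limits are as $d\to\infty$. Everything except the tree and the activations may depend on $d$, but the constants $c,C>0$ do not. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator and Hilbert space norms, and set $\|M\|_4^4=\sum_{ij}M_{ij}^4$. Inequalities between vectors are coordinatewise. A parameter vector is *bounded* if its coordinates are bounded uniformly in $d$. The average over $x\sim\mathcal N(0,I_d)$ is $E_x$.

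## 3 Neural Networks and Gaussian Processes

In this section, we review the closest earlier work.

### 3.1 Infinite width

The GP limit is due to Neal [2] for one hidden layer and was extended to depth in [3]. The multitask limit [1] produces kernels of the kind studied by Bonilla, Chai and Williams [4]. Ashton and Sollich [5] derived an approximate learning curve for ICM kernels. Heiss, Teichmann and Wutte [6] showed that weight-decay minimizers, unlike posteriors, can share features at infinite width.

### 3.2 Finite width

For a single task and widths proportional to $d$, Cui, Krzakala and Zdeborová [7] conjectured that a deep network with $O(d)$ labels is equivalent to a linear model. Camilli et al. [8] proved the equivalence for smooth odd activations, up to $o(d^{3/2})$ labels. Rigorous formulas with feature learning were obtained for finitely many hidden units [9] and for one quadratic layer [10].

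The work closest to ours is the non-rigorous replica analysis of Barbier et al. [11], which treats one task with order $d^2$ labels; see also [12]. For three or more hidden layers, it assumes that the Hermite coefficients of degrees 0, 1 and 2 vanish. The idea that products of weight matrices need their own order parameters comes from [11].

### 3.3 Methods

We use adaptive interpolation [13] along order-preserving paths [14], and the convexity argument of Chen, Mourrat and Xia [15]. Forcing overlaps to concentrate by adding a weak side channel is also standard [13, 16]. We add two ingredients. The first is overlap concentration that holds uniformly over all matchings of neurons and all subsets of tasks (Claim 4). The second is a deterministic rule that carries such overlaps through nonlinear layers (Claim 3).

## 4 Multitask Neural Network

The network is
$$x^0=x,\qquad z^\ell=U^\ell x^{\ell^-},\qquad x^\ell=h_\ell(z^\ell),\qquad f(x)=\sum_\ell V^\ell x^\ell\in\mathbb R^T .$$
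The weight matrices are independent. The entries of $U^\ell$ are i.i.d. $\mathcal N(0,1/H_{\ell^-})$. The columns of $V^\ell$ are i.i.d. $\mathcal N(0,\Omega^\ell/H_\ell)$, where the task covariances $\Omega^\ell\succeq0$ satisfy $\sum_\ell\Omega^\ell_{tt}=1$. We write $\theta$ for the underlying standard Gaussian vector.

A chain with a head on its last layer is hard parameter sharing. Several chains leaving the root give the adaptive network of [1] with its LMC prior. Other trees give shared trunks with towers private to groups of tasks.

Let $p$ be a positive probability vector on the tasks, and let $P=\operatorname{diag}(p)$. Task $t$ receives a Poisson number of examples, with mean $n_t=\alpha d^2p_t$. Each example has an independent input $x\sim\mathcal N(0,I_d)$ and label $y=f_t(x)+\sigma_t\xi$, where $\xi\sim\mathcal N(0,1)$. We call this dataset $\mathcal D_\alpha$. The Bayes risk of task $t$ at a fresh input is
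$$R_t(\alpha)=E\big(f_t(x)-E[f_t(x)\mid\mathcal D_\alpha,x]\big)^2 .$$

We assume throughout:

- **(A1)** $cd\le H_\ell\le Cd$, $T=O(d)$ and $c\le\sigma_t\le C$.
- **(A2)** Each $h_\ell$ is Lipschitz, with $Eh_\ell(\xi)=0$ and $Eh_\ell(\xi)^2=1$.
- **(A3)** $\|P^{1/2}\Omega^\ell P^{1/2}\|\le1/\tau$ for all $\ell$, for some $\tau\le d$ with $\tau/\log d\to\infty$.

ReLU and tanh satisfy (A2) after centering and scaling. For uncorrelated heads and equal sample sizes, (A3) says that $T/\log d\to\infty$.

## 5 Multitask Gaussian Process

Given numbers $e_\ell\in[0,1]$, consider an LMC kernel $\sum_\ell\Omega^\ell_{tt'}K_\ell(x,x')$ in which $K_\ell$ has $H_\ell$ eigenvalues equal to $e_\ell/H_\ell$. The remaining variance $1-e_\ell$ is spread so thinly that it acts as noise. Applied to each term, the learning-curve equation of [5] reads
$$\hat R_t=\sum_\ell\Big[(1-e_\ell)\Omega^\ell+e_\ell\Omega^\ell\Big(I+\frac{e_\ell}{H_\ell}N_s\Omega^\ell\Big)^{-1}\Big]_{tt},\qquad s_t=\frac1{\sigma_t^2+\hat R_t},\tag{1}$$
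where $N_s=\operatorname{diag}(n_ts_t)$. This is the stationarity condition of
$$\Psi(e)=\frac12\min_{s>0}\Big\{\sum_tn_t\Big[s_t\Big(\sigma_t^2+\sum_\ell(1-e_\ell)\Omega^\ell_{tt}\Big)-1-\log(\sigma_t^2s_t)\Big]+\sum_\ell H_\ell\log\det\Big(I+\frac{e_\ell}{H_\ell}N_s\Omega^\ell\Big)\Big\}.\tag{2}$$
Expanding the determinants in principal minors shows that the objective is strictly convex and coercive in $(\log s_t)$. Hence (1) has exactly one solution with $s>0$. We use (1) and (2) only as definitions. Informally, $\Psi(e)$ is the expected negative log marginal likelihood of this GP, up to a constant.

## 6 Bayes Risk of the Multitask Bayesian NN

In this section, we define the order parameters and state the general formula.

### 6.1 Effective weights

Put $a_\ell=E[\xi h_\ell(\xi)]$ and $\bar h_\ell(z)=h_\ell(z)-a_\ell z$. Let $g_\ell(m)=E[\bar h_\ell(\xi)\bar h_\ell(\xi')]$ for standard Gaussians with correlation $m$. By Mehler's formula, $g_\ell$ is a power series with nonnegative coefficients and no terms below degree two. It is $C^1$ on $[0,1]$, and $g_\ell(1)=1-a_\ell^2$.

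With $\phi^0=x$ and $\phi^\ell=\bar h_\ell(z^\ell)$, we have exactly
$$z^\ell=\sum_{k\prec\ell}W^{\ell k}\phi^k,\qquad f=\sum_kB^k\phi^k,\tag{3}$$
where
$$W^{\ell\ell^-}=U^\ell,\qquad W^{\ell k}=a_{\ell^-}U^\ell W^{\ell^-k}\quad(k\prec\ell^-),\qquad B^k=V^k+\sum_{\ell\succ k}a_\ell V^\ell W^{\ell k}.$$

Let $\kappa$ range over the *inner* indices $(\ell,k)$ with $k\prec\ell$, and the *head* indices $(t,k)$. Define signals and weights by
$$S_{\ell k}=W^{\ell k}/\sqrt{H_\ell},\quad p_{\ell k}=1,\qquad S_{tk}=\sqrt{p_t}\,B^k_t,\quad p_{tk}=p_t,$$
where $B_t^k$ is row $t$ of $B^k$. Set $\rho_\kappa=E\|S_\kappa\|_F^2/p_\kappa$. We write $\langle r,q\rangle_p=\sum_\kappa p_\kappa r_\kappa q_\kappa$, and likewise for vectors indexed by tasks.

For $0\le q\le\rho$, define recursively
$$e_0=1,\qquad m_\ell=\sum_{k\prec\ell}q_{\ell k}e_k,\qquad e_\ell=g_\ell(m_\ell),\qquad c_t(q)=\sum_kq_{tk}e_k.\tag{4}$$
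Each $c_t$ is a power series in $q$ with nonnegative coefficients, and $c_t(\rho)=1$.

### 6.2 The formula

For $r\ge0$, observe each $d\sqrt{r_\kappa}S_\kappa$ in independent standard Gaussian noise. Let $d^2i(r)$ be the mutual information between $\theta$ and these observations. Put
$$\psi(r)=\tfrac12\langle r,\rho\rangle_p-i(r),\qquad J(q)=\sup_{r\ge0}\big\{\tfrac12\langle r,q\rangle_p-\psi(r)\big\}.$$
By fact (F4) in Appendix A, $\psi$ is convex, and its gradient with respect to $\langle\cdot,\cdot\rangle_p$ lies in $[0,\rho/2]$. Therefore $J\ge0$, $J(0)=0$, and
$$\psi(r)=\max_{0\le q\le\rho}\big\{\tfrac12\langle r,q\rangle_p-J(q)\big\}.\tag{5}$$
Finally, let $\mathcal L(b)=\frac12\sum_tp_t\log(1+b_t/\sigma_t^2)$ and
$$\Phi(\alpha)=\min_{0\le q\le\rho}\big\{\alpha\,\mathcal L\big(1-c(q)\big)+J(q)\big\}.\tag{6}$$

**Theorem 1.** *Let $q(\alpha)$ be any measurable choice of minimizer in (6), and set $\hat R_t(\alpha)=1-c_t(q(\alpha))$. For every $A<\infty$,*
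$$\sup_{\alpha\le A}\Big|\frac{I(\theta;\mathcal D_\alpha)}{d^2}-\Phi(\alpha)\Big|\to0,\qquad\int_0^A\sum_tp_t\,\big|R_t(\alpha)-\hat R_t(\alpha)\big|\,d\alpha\to0 .$$

The integral over $\alpha$ allows for jumps in the risk. The proof is in Appendices A–D.

## 7 Finite Multitask Bayesian NN as Multitask GP

### 7.1 The learned kernel

We now solve (6) when the activations have no linear component. This includes every even activation, such as the centered absolute value. The only nonzero inner variables are then $q_\ell=q_{\ell\ell^-}$.

**Theorem 2.** *Suppose all $a_\ell=0$. Then*
$$d^2\Phi(\alpha)=\min_{q_\ell\in[0,1)}\Big\{\Psi(e)+\sum_{\ell\ne0}\frac{H_\ell H_{\ell^-}}2\Big(\log\frac1{1-q_\ell}-q_\ell\Big)\Big\},\qquad e_0=1,\quad e_\ell=g_\ell(q_\ell e_{\ell^-}).\tag{7}$$
*The risks $\hat R_t$ in Theorem 1 solve the multitask GP equation (1) at a minimizing $e$.*

*Proof.* Here $B^k=V^k$, and the only nonzero $W^{\ell k}$ are the $U^\ell$. These are independent Gaussian matrices, so
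$$2d^2i(r)=\sum_{\ell\ne0}H_\ell H_{\ell^-}\log\Big(1+\frac{d^2r_{\ell\ell^-}}{H_\ell H_{\ell^-}}\Big)+\sum_kH_k\log\det\Big(I+\frac{d^2}{H_k}\operatorname{diag}(p_tr_{tk})\,\Omega^k\Big).$$
Thus $J$ is a sum of one term per matrix. Maximizing over $r_{\ell\ell^-}$ gives the penalty in (7).

Next, substitute into (6) the identity
$$\log(1+b/\sigma^2)=\min_{s>0}\{s(\sigma^2+b)-1-\log(\sigma^2s)\}.$$
For fixed $s$ and $e$, minimize over the head variables using (5), with $r_{tk}=\alpha s_te_k$. The result is the objective in (2). At a joint minimizer we have $s_t=1/(\sigma_t^2+1-c_t(q))$, and $s$ also minimizes (2). Hence $1-c_t(q)$ solves (1). ∎

### 7.2 Some Observations

In Theorem 2, a task feels the other tasks in two ways: through the matrices $\Omega^\ell$ in (1), and through the common numbers $e_\ell$. This extends the description in [1], in which tasks share last-layer correlations and hyperparameters. At finite width, each hidden layer acts as one additional hyperparameter, at the price given in (7).

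Since $\Psi$ depends on the $\Omega^\ell$, the two mechanisms interact. Consider hard sharing with all $a_\ell=0$. Let the last hidden layer $L$ have width $H$ and task covariance $\Omega$. Let $\omega_j$ be the eigenvalues of $\operatorname{diag}(n_t)\Omega$, and put
$$N_{\rm eff}=\sum_j\min(\omega_j,\ \omega_j^2/H).$$

**Corollary 1.** *There are $c,C>0$, depending only on the activations and the bounds on widths and noise, such that for each fixed $\alpha>0$:*

- *if $N_{\rm eff}\le cd^2$, then $\sum_tp_tR_t\to1$, the risk of predicting zero;*
- *if $N_{\rm eff}\ge Cd^2$, then $\sum_tp_tR_t\le1-cN_{\rm eff}/(\alpha d^2)+o(1)$.*

*Proof.* Write $e=e_L$ and $\chi(x)=x-\log(1+x)$, which is comparable to $\min(x,x^2)$. The objective in (2) equals
$$\sum_tn_t\big[s_t(1+\sigma_t^2)-1-\log(\sigma_t^2s_t)\big]-H\operatorname{tr}\chi(eN_s\Omega/H).$$
The first sum has minimum $2\Psi(0)$, attained at $s_t=1/(1+\sigma_t^2)$. By (1), the minimizer of the whole expression satisfies $c\le s_t\le C$. Consequently
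$$ce^2N_{\rm eff}\le\Psi(0)-\Psi(e)\le CeN_{\rm eff}.$$

The penalty in (7) is at least $cd^2\sum_\ell q_\ell^2$, and $e\le q_L^2$. So if $N_{\rm eff}/d^2$ is small, the only minimizer is $q=0$, and $\hat R_t=1$.

If $N_{\rm eff}/d^2$ is large, taking all $q_\ell=1/2$ gives
$$\alpha d^2\mathcal L(\hat R)\le d^2\Phi\le\alpha d^2\mathcal L(1)-cN_{\rm eff}.$$
Hence $\sum_tn_t(1-\hat R_t)\ge cN_{\rm eff}$.

Theorem 1 transfers both conclusions to $R_t$, because $R_t$ is nonincreasing in $\alpha$ and doubling $\alpha$ multiplies $N_{\rm eff}$ by a factor between 2 and 4. ∎

For example, take $T=Kd$ tasks with $n_t=\beta d$, where $K\beta$ is large and $K\beta^2$ is small. With uncorrelated heads, $N_{\rm eff}=Tn_t^2/H$, and the network learns nothing. Now give the heads correlation $1/2$ within groups of $\lceil2H/n_t\rceil$ tasks. Then $N_{\rm eff}$ is of order $Tn_t$, and the network explains a constant fraction of the variance. By Theorem 3(i) below, no fixed-kernel GP learns anything in either case. In this example, learning needs both mechanisms at once.

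## 8 When the Fixed-Kernel Multitask GP Is Optimal

We return to general activations. The prior covariance of the network is the LMC kernel
$$\sum_\ell\Omega^\ell_{tt'}\,E[x^\ell(x)\cdot x^\ell(x')]/H_\ell .$$
For one hidden layer this is the kernel of [1] without biases. For deeper networks it is the finite-width version of that kernel. Let $\nu_t=1-\rho_{t0}$ be the nonlinear share of the variance of task $t$, and let $\bar\nu=\sum_tp_t\nu_t$.

**Theorem 3.** *Fix $\alpha>0$, and average risks over tasks with weights $p$.*

*(i) Every predictor that is linear in the labels has risk at least $\bar\nu-o(1)$. This includes every multitask GP whose kernel is chosen without the labels.*

*(ii) Suppose every $\Omega^\ell$ has rank $o(d)$. The GP with the network's prior covariance has risk $\bar\nu+o(1)$. There is a constant $\alpha_0>0$ such that, for $\alpha<\alpha_0$, the Bayes risk is also $\bar\nu+o(1)$.*

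*(iii) For $\alpha\ge4$, the Bayes risk is at most $C\alpha^{-1}\log\alpha+o(1)$, with $C$ independent of $\alpha$.*

The proof is in Appendix E.

## 9 Conclusion and Future Work

We have computed the task-wise Bayes risk of deep multitask networks with a number of labels proportional to the number of weights. In the explicit case, the hidden layers act as learned hyperparameters of a multitask GP, and the last-layer correlations control whether they can be learned.

For activations with a linear component, we do not have a closed form for $J$. We also do not treat a bounded number of tasks, $T\gg d$, uncentered activations or misspecified priors. Our results concern the exact posterior, and make no claim about computing it efficiently.

## Appendix A Typical Networks

We use four standard facts.

**(F1) Concentration.** A $K$-Lipschitz function of a standard Gaussian vector is subgaussian at scale $CK$. The expected maximal deviation of $m$ such functions from their means is therefore at most $CK\sqrt{\log2m}$. By Lipschitz extension, this remains true after conditioning on a set of probability at least $1/2$ on which the functions are Lipschitz. We also use the inequality $\|F-EF\|_{L^8}\le C\|\nabla F\|_{L^8}$.

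**(F2) Covariance identity.** For standard Gaussian vectors $x,x_s$ with correlation $s$,
$$\frac d{ds}E[F(x)G(x_s)]=E[\nabla F(x)\cdot\nabla G(x_s)].$$

**(F3) Second-order Poincaré inequality** [17]. The total variation distance from $F(x)$ to the Gaussian with the same mean and variance is at most
$$2\sqrt5\,(E|\nabla F|^4\,E\|\nabla^2F\|^4)^{1/4}/\operatorname{Var}F.$$
By the Cramér–Wold device, finitely many functions with bounded gradients, whose Hessians vanish in $L^4$, are asymptotically jointly Gaussian.

**(F4) Gaussian channels** [18, 19; 15, Lemma 2.3]. Suppose each $\sqrt{r_\kappa}X_\kappa$ is observed in white noise, where $X$ has a finite fourth moment.

- The derivative of the mutual information in $r_\kappa$ is half the minimum mean squared error (mmse) of $X_\kappa$.
- Its second derivative in a direction $D$, viewed as a block-scalar operator, is $-\frac12E\operatorname{tr}(D\mathsf CD\mathsf C)\le0$, where $\mathsf C$ is the posterior covariance.
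- At unit signal-to-noise ratio (SNR), the informations of two signals $X,\tilde X$ differ by at most $\|X-\tilde X\|_{L^2}(\|X\|_{L^2}+\|\tilde X\|_{L^2})$. This follows by differentiating along the segment between them.

These facts extend to Hilbert spaces by finite-dimensional approximation.

**Claim 1: The nonlinear features have a small kernel.** *For hidden $\ell$, let $k_\ell(x,x')=E_\theta[\phi^\ell_1(x)\phi_1^\ell(x')]$. For independent inputs, $Ek_\ell(x,x')^2\le C/d^2$.*

*Proof.* Let $K^\ell$ be the $2\times2$ Gram matrix of $x^\ell(x),x^\ell(x')$, divided by $H_\ell$. Given $K=K^{\ell^-}$, the pairs $(z_i^\ell(x),z_i^\ell(x'))$ are i.i.d. $\mathcal N(0,K)$. Write each pair as $K^{1/2}$ times a standard pair. Then (A2) gives $\|E[K^\ell\mid K]-I\|\le C\|K-I\|$. The conditional $L^4$ fluctuation of $K^\ell$ is at most $C(1+\|K\|)/\sqrt d$. By induction,
$$E\|K^\ell-I\|^4\le C/d^2.\tag{8}$$

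The Hermite coefficients of degrees 0 and 1 of $z\mapsto\bar h_\ell(vz)$ are $O(|v-1|)$. For $\|K-I\|\le1/2$, Mehler's formula therefore gives
$$\big|E[\phi_1^\ell(x)\phi^\ell_1(x')\mid K]\big|\le C\|K-I\|^2.$$
For other $K$, the same bound follows from linear growth. Now apply (8). ∎

Until Step 3 of Appendix D, we assume that each $h_\ell$ is $C^2$ with bounded second derivative. Put
$$\eta=(\log d/\tau)^{1/4}\to0,\qquad\delta=\eta\sqrt{\tau/d}\le(\log d/d)^{1/4},\qquad\bar B^k=\sqrt d\,P^{1/2}B^k .$$
For hidden $k\prec\ell$, let $D^{\ell k}(x)=\partial\phi^\ell/\partial x^k$, and let $D^{\ell\ell}=I$.

**Claim 2: Most networks are regular.** *There is a set $\mathcal G$ of probability $1-o(1)$, invariant under permutations of the neurons of each hidden layer, on which the following hold.*

- **(G1)** *The norms $\|U^\ell\|$ and $\sqrt\tau\|P^{1/2}V^\ell\|$, the row norms of $V^\ell$, and the column norms of $\bar B^k$ are at most $C$.*
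- **(G2)** *$|E_xx^\ell|\le1/\eta$ and $\max_t|E_xf_t|\le d^{-1/8}$.*
- **(G3)** *$E_x\max_F\|\nabla^2F\|^8\le\delta^8$, where $F$ ranges over all $z_i^\ell$ and $f_t$.*
- **(G4)** *$d^{-1}\sum_{\ell,i}\big(|E_xz^\ell_i|+|E_x(z_i^\ell)^2-1|\big)+\sum_tp_t|E_xf_t^2-1|\le d^{-1/4}$.*
- **(G5)** *There is $\gamma(x)\ge0$ with $E_x\gamma\le\eta$ such that $|\bar B^\ell D^{\ell k}(x)b|^2\le C|b|^2+\gamma(x)\|b\|_1^2$ for all $b$ and all hidden $k\preceq\ell$.*

*Proof.* The first three bounds in (G1) are standard, since $T=O(d)$. Given hidden weights of bounded norm, a column of $\bar B^k$ is Gaussian. Its covariance has trace at most $C$ and norm at most $C/\tau$. So its length exceeds a suitable constant with probability at most $e^{-c\tau}$, and a union bound applies.

For (G2), Claim 1 gives $E|E_x\phi^\ell|^2=H_\ell Ek_\ell\le C$. Use (3) and Markov's inequality. Given the hidden weights, $E_xf_t$ is then a centered Gaussian of variance at most $C/(\eta^2d)\le Cd^{-1/2}$.

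For (G3), the chain rule gives
$$\nabla^2F=\sum_{k\ne0}\sum_j\frac{\partial F}{\partial x^k_j}\,h_k''(z_j^k)\,\nabla z_j^k(\nabla z_j^k)^\top.\tag{9}$$
On (G1), it follows that $\|\nabla^2F\|\le C\max_{k,j}|\partial F/\partial x_j^k|$. Condition on $x$ and on the earlier weights, assumed of bounded norm. Each derivative is then a centered Gaussian of variance at most $C/d$, as a function of the weights entering $F$ directly. The eighth moment of the maximum is thus at most $C(\log d/d)^4=C(\eta\delta)^8$. Apply Markov's inequality.

For (G4), write each squared average using two independent inputs. Conditional Gaussianity and (8) show that each term has second moment $O(1/d)$. Markov's inequality applies again.

For (G5), condition on $x$ and the hidden weights, and put $M=\bar B^\ell D^{\ell k}(x)$. The conditional mean of $M^\top M$ has norm at most $C$. Sums and differences of two columns of $M$ are Gaussian, with covariance of trace at most $C$ and norm at most $C/\tau$. Let $\gamma(x)$ be the largest deviation of an entry of $M^\top M$ from its conditional mean, over all $\ell,k$. Polarization and Bernstein's inequality give $E\gamma\le C\sqrt{\log d/\tau}=C\eta^2$. Markov's inequality finishes the proof. ∎

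## Appendix B Proof: Overlaps Propagate Through the Layers

Tildes denote the quantities of a second network.

**Claim 3: Weight overlaps determine output overlaps.** *Let $\theta,\tilde\theta\in\mathcal G$ and $0\le q_{\ell k}\le\rho_{\ell k}$. Suppose that, whenever $k\prec\ell$ and $k\prec\ell'$,*
$$\big\|W^{\ell k}(\tilde W^{\ell'k})^\top-1_{\ell=\ell'}\,q_{\ell k}I\big\|_4^4=o(d).\tag{10}$$
*Then, with $e_k$ as in (4), every bounded $u\in\mathbb R^T$ satisfies*
$$\sum_tp_tu_t\Big(E_x[f_t\tilde f_t]-\sum_ke_k\,B^k_t\cdot\tilde B^k_t\Big)\to0 .$$

*Proof.* Passing to subsequences, assume that the $q_{\ell k}$ converge. Let $x,\tilde x$ have correlation $s\in[0,1]$, and evaluate the second network at $\tilde x$. Define $m_\ell(s)$ and $e_\ell(s)$ by (4), starting from $e_0(s)=s$. Dots denote derivatives in $s$. Put
$$\Gamma^{\ell\ell'}=E\big[\nabla\phi^\ell(x)\,\nabla\tilde\phi^{\ell'}(\tilde x)^\top\big],\qquad\mathcal E^{\ell\ell'}=\Gamma^{\ell\ell'}-1_{\ell=\ell'}\,\dot e_\ell(s)I .$$
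By (G1), the Jacobians of all layers have norm at most $C$. We prove that, for every $s$,
$$\|\mathcal E^{\ell\ell'}\|_F^2=o(d),\qquad\operatorname{tr}\big(\operatorname{diag}(u)\,\bar B^\ell\mathcal E^{\ell\ell'}(\tilde{\bar B}^{\ell'})^\top\big)=o(d).\tag{11}$$
The claim follows by integrating the second statement over $s$, using (3), (F2) and (G2).

We induct on the sum of the depths of $\ell$ and $\ell'$. The case $\ell=\ell'=0$ is exact. By symmetry, assume that $\ell$ is hidden and at least as deep as $\ell'$. Write $z_i=z_i^\ell$.

*Step 1: Distinct neurons have nearly orthogonal gradients.* For hidden $k\preceq\ell'$, let $A^k_{ij}=\nabla z_i(x)\cdot\nabla\tilde z^k_j(\tilde x)$. By (3),
$$EA^k=\sum_{n\prec\ell,\ n'\prec k}W^{\ell n}\Gamma^{nn'}(\tilde W^{kn'})^\top.$$
The induction hypothesis and (10) give
$$\|EA^k-1_{k=\ell}\,\dot m_\ell(s)I\|_4^4=o(d).\tag{12}$$
By (F1) and (G3), $\|A^k_{ij}-EA^k_{ij}\|_{L^8}\le C\delta$. Hence $E\max_{k,j}|A^k_{ij}-EA^k_{ij}|^8\le Cd\delta^8\to0$. Let $A_i^*=\max_{(k,j)\ne(\ell,i)}|A^k_{ij}|$, with $A_i^*=0$ if $\ell'=0$. Then
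$$\sum_iEA_i^*=o(d).\tag{13}$$

*Step 2: Means and diagonal entries.* Let $\mu_i=E\bar h_\ell'(z_i)$. Since $E\bar h_\ell'(\xi)=0$, facts (F3), (G3) and (G4) give $\sum_i\mu_i^2=o(d)$.

Suppose $\ell=\ell'$. Integrate (12) using (F2), and apply (F3). For all but $o(d)$ indices $i$, the pair $(z_i(x),\tilde z_i^\ell(\tilde x))$ is then asymptotically a standard Gaussian pair with correlation $m_\ell(s)$. Outside another $o(d)$ indices, $A^\ell_{ii}$ concentrates at $\dot m_\ell(s)$. For the remaining $i$,
$$\Gamma^{\ell\ell}_{ii}=E[\bar h_\ell'(z_i)\bar h_\ell'(\tilde z_i^\ell)A^\ell_{ii}]=g_\ell'(m_\ell)\dot m_\ell+o(1)=\dot e_\ell+o(1).$$

In every case we can therefore write $\mathcal E^{\ell\ell'}=\operatorname{diag}(\mu)M+\Lambda+\Theta$. Here $\|M\|\le C$. The matrix $\Lambda$ vanishes if $\ell\ne\ell'$, and otherwise is diagonal with $\|\Lambda\|_F^2=o(d)$. Finally,
$$\Theta_{ij}=\operatorname{Cov}\big(\bar h_\ell'(z_i),\ \nabla z_i(x)\cdot\nabla\tilde\phi_j^{\ell'}(\tilde x)\big),$$
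except that $\Theta_{ii}=0$ when $\ell=\ell'$. The first two terms satisfy both parts of (11), by Cauchy–Schwarz and the column bounds in (G1).

*Step 3: A bound on each row of $\Theta$.* Fix $i$ and a vector $w$, with $w_i=0$ if $\ell=\ell'$. Put $G=w\cdot\tilde\phi^{\ell'}$. Write $\tilde x=sx+\sqrt{1-s^2}x^\circ$, and apply (F2) in the variables $(x,x^\circ)$. This expresses $(\Theta w)_i$ as an average, over copies $\hat x$ correlated with $x$, of
$$h_\ell''(z_i(\hat x))\,\nabla z_i(\hat x)^\top\big[\nabla^2z_i(x)\nabla G(\tilde x)+s\nabla^2G(\tilde x)\nabla z_i(x)\big].$$
The first term contributes at most $C\delta|w|$. As in (9),
$$\nabla z_i(\hat x)^\top\nabla^2G(\tilde x)\nabla z_i(x)=\sum_{0\ne k\preceq\ell'}w^\top\tilde D^{\ell'k}b^k,\qquad b^k_j=h_k''(\tilde z^k_j)\big(\nabla z_i(\hat x)\cdot\nabla\tilde z^k_j\big)A^k_{ij}.$$
The entry $(k,j)=(\ell,i)$ can occur only when $k=\ell=\ell'$. It is then multiplied by $w_i=0$, so we set it to zero. The Jacobian bounds now give $\|b^k\|_1\le C$ and $|b^k|\le CA_i^*$. Thus
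$$|(\Theta w)_i|\le C\delta|w|+C\sum_kE|w^\top\tilde D^{\ell'k}b^k|.\tag{14}$$

*Step 4: Conclusion.* Taking unit vectors $w$ shows that row $i$ of $\Theta$ has norm at most $C(\delta+EA_i^*)$. Since $A_i^*\le C$, (13) gives $\|\Theta\|_F^2=o(d)$.

The contribution of $\Theta$ to the trace in (11) is $\sum_i(\Theta w^i)_i$. Here $w^i=(\tilde{\bar B}^{\ell'})^\top\beta_i$, and $\beta_i$ is column $i$ of $\operatorname{diag}(u)\bar B^\ell$. By (G1), $|\beta_i|\le C$ and $|w^i|\le C\sqrt{d/\tau}$. Each coordinate of $w^i$ is bounded, so deleting coordinate $i$ changes the last term of (14) by at most $CEA_i^*$. Applying (G5) in (14) gives
$$|(\Theta w^i)_i|\le C\big(\eta+EA_i^*+\sqrt\eta\big).$$
The sum over $i$ is $o(d)$, which proves (11). ∎

## Appendix C Proof: Overlaps Concentrate Uniformly

Let $S_f=(\sqrt{p_t}f_t)_t$, with components in $L^2(\mathcal N(0,I_d))$, and let $S=(S_f,(S_\kappa)_\kappa)$. In the experiment with parameters $(\lambda,u,r)$ we observe:

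- the dataset $\mathcal D_\lambda$;
- each function $d\sqrt{u_tp_t}\,f_t$ in white noise;
- the matrix observations of Section 6.2.

Let $d^2\mathcal I(\lambda,u,r)$ be the mutual information. Write the mmse of $\sqrt{p_t}f_t$ as $p_tR_t$, and that of $S_\kappa$ as $p_\kappa(\rho_\kappa-\bar q_\kappa)$. By (F4), $\mathcal I$ is concave in $(u,r)$, with weighted gradient $\frac12(R,\rho-\bar q)$. Every mmse is nonincreasing in every parameter.

Put $\varepsilon=\sqrt\eta$, and let $\Sigma$ be either $S_f$ or $S$. Let $\Delta$ be the drop in the mmse of $\Sigma$ when we also observe $d\sqrt\varepsilon\,\Sigma$ in white noise. This is the same as raising each SNR parameter of $\Sigma$ by $\varepsilon$. A bounded sequence of parameters is *$\Sigma$-stable* if $\Delta\to0$.

Conditioning the prior on $\mathcal G$ changes the second moment and the mmse of any set of components of $S$ by $o(1)$, uniformly. Indeed, $E\|S\|^4\le C$, and $\|S\|\le C$ on $\mathcal G$. For one inequality between the mmse values, reveal whether $\theta\in\mathcal G$. For the other, use the bounded estimator of the conditioned model. In particular, stability means the same under both priors.

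**Claim 4: Overlaps concentrate along exponentially many directions.** *Condition the prior on $\mathcal G$, take a $\Sigma$-stable sequence, and let $\tilde\theta$ be a posterior sample. For any family $\mathcal A$ of at most $e^{Cd\log d}$ operators of norm at most one,*
$$E\max_{A\in\mathcal A}\big|\langle\Sigma,A\tilde\Sigma\rangle-E\langle\Sigma,A\tilde\Sigma\rangle\big|\to0 .$$

*Proof.* Let $M$ be the posterior mean of $\Sigma$. Given the data, $\theta$ and $\tilde\theta$ are i.i.d.

*Step 1: Replacing samples by their mean.* Let $M^+$ be the posterior mean after also observing $Y=d\sqrt\varepsilon\,\Sigma+Z$. Then $E\|M^+-M\|^2=\Delta$. If $w$ has bounded norm and is independent of $(\theta,Z)$ given the data, then
$$d\sqrt\varepsilon\,\langle\Sigma-M^+,Aw\rangle=-Z(Aw)+E[Z(Aw)\mid\text{data},Y,w].$$
It follows that
$$E\max_A|\langle\Sigma-M,Aw\rangle|\le C\sqrt\Delta+C\sqrt{\log d/(\varepsilon d)}\to0.$$
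Apply this with $w=\tilde\Sigma$, and then to the adjoints with $w=M$. It remains to prove uniform concentration of $\langle M,AM\rangle$.

The symmetric part of $A$ is $2Q-I$, with $0\preceq Q\preceq I$. Let $\mathcal Q$ consist of these operators $Q$, their complements $I-Q$, and $0$ and $I$. It suffices to prove
$$E\max_{Q\in\mathcal Q}\big(\langle M,QM\rangle-E\langle M,QM\rangle\big)_+\to0.\tag{15}$$
Indeed, for $Q=I$ this gives a two-sided bound, since the deviation has mean zero. Complements then give the lower deviations for every $Q$.

*Step 2: Reduction to free energies.* Add the observation $Y_Q=d\sqrt\varepsilon Q^{1/2}\Sigma+\text{noise}$. All the Gaussian observations together have the form $dL_QS(\theta)+Z$, with $\|L_Q\|\le C$. For a candidate network $\vartheta$, let $D(\vartheta)$ be the vector of residuals $(y_i-f_{t_i}(x_i;\vartheta))/\sigma_{t_i}$. Define
$$F_Q=\log E_\vartheta\exp\Big(-\tfrac12|D(\vartheta)|^2+dZ(L_QS(\vartheta))+d^2\langle L_QS(\theta),L_QS(\vartheta)\rangle-\tfrac{d^2}2\|L_QS(\vartheta)\|^2\Big).$$
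Then $F_Q-F_0$ is the log-likelihood ratio of $Y_Q$, given the data, against pure noise. Relative entropy with respect to a standard Gaussian is at least half the squared norm of the mean. Hence
$$E[F_Q-F_0\mid\text{data}]\ge\tfrac12\varepsilon d^2\langle M,QM\rangle.$$
Since $Y_Q$ is a degraded version of $Y$, integrating (F4) gives
$$E[F_Q-F_0]\le\tfrac12\varepsilon d^2\big(E\langle M,QM\rangle+\Delta\big).$$
The left side of (15) is therefore at most $\Delta+C\eta/\varepsilon\to0$, provided that
$$E\max_Q|F_Q-EF_Q|\le C\eta d^2.\tag{16}$$

*Step 3: Proof of (16).* We average out four sources of randomness in turn.

(a) *Inputs and label noise.* The part of $F_Q$ that depends on them is
$$-\tfrac12\Xi^2=\log\int e^{-|D|^2/2}\,d\mu,$$
where $\mu$ is the posterior given only the Gaussian observations. Nonnegativity of relative entropy shows that the full posterior mean of $|D|^2$ is at most $\Xi^2$. Every $f_t$ is $C$-Lipschitz, so $|\nabla\Xi^2|\le C\Xi$, and $\Xi$ is $C$-Lipschitz. With $N$ labels, Jensen's inequality gives $E\Xi^2\le CN$. By (F1), the expected maximal deviation is $O(d\log d+d\sqrt{d\log d})$.

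(b) *White noise.* The function $F_Q$ is $Cd$-Lipschitz in $Z$. This contributes $O(d\sqrt{d\log d})$.

(c) *Sample sizes.* By Jensen's inequality, one more label changes $E[F_Q\mid\theta,\text{sizes}]$ by an amount in $[-C,0]$. Replacing the sizes by $\lfloor\lambda d^2p_t\rfloor$ thus costs $O(d\sqrt T)$ in expectation, simultaneously for all $Q$.

(d) *The true network.* Replace $\theta$ by $\theta'\in\mathcal G$, and put $\varrho=\|S(\theta)-S(\theta')\|$. The Gaussian terms change by at most $Cd^2\varrho$. The residuals shift by a vector of root mean square length at most $Cd\varrho$. As in (a), $\Xi$ is Lipschitz under this shift. So the averaged $F_Q$ changes by at most $Cd^2\varrho$.

By the Poincaré inequality and (G2), $\|E_x[x^\ell(x^\ell)^\top]\|\le C/\eta^2$. Also,
$$\|U^\ell-U'^\ell\|_F\le\frac{C|\theta-\theta'|}{\sqrt d},\qquad\|P^{1/2}(V^\ell-V'^\ell)\|_F\le\frac{C|\theta-\theta'|}{\sqrt{d\tau}}.$$
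Telescoping through the layers with (G1) gives $\varrho\le C|\theta-\theta'|/(\eta\sqrt{d\tau})$. By (F1), the contribution is at most $Cd^2\sqrt{d\log d}/(\eta\sqrt{d\tau})=C\eta d^2$.

The contributions of (a)–(c) are $O(\eta^2d^2)$, so (16) holds. ∎

**Claim 5: Two identities at stable points.** *Under the original prior:*

*(a) Along $S$-stable sequences, $\langle b,\,1-R-c(\bar q)\rangle_p\to0$ for every bounded $b\in\mathbb R^T$.*

*(b) Always $\partial_\lambda\mathcal I\le\mathcal L(R)$. Along $S_f$-stable sequences, $\partial_\lambda\mathcal I=\mathcal L(R)+o(1)$.*

*Proof.* (a) Condition on $\mathcal G$, and let $X=W^{\ell k}(\tilde W^{\ell'k})^\top$. The joint law of $(\theta,\tilde\theta)$ is invariant under relabeling the neurons of any one hidden layer in both networks. So if $\ell\ne\ell'$, all entries of $EX$ are equal. If $\ell=\ell'$, its off-diagonal entries are equal, and its diagonal entries are $\bar q_{\ell k}+o(1)$. In both cases the common entry is $O(1/d)$, because $\|X\|\le C$.

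Apply Claim 4 to all signed partial matchings $\Pi$ between the two sets of rows. There are $e^{O(d\log d)}$ of them, so $E\max_\Pi\langle\Pi,X-EX\rangle=o(d)$.

The entries of $X-EX$ exceeding $\zeta$ in absolute value form a bipartite graph of maximum degree at most $C/\zeta^2$. By König's edge-coloring theorem, this graph is a union of at most $C/\zeta^2$ matchings. Thus
$$\|X-EX\|_4^4\le C\zeta^2d+C\zeta^{-2}\max_\Pi\langle\Pi,X-EX\rangle .$$
Since $\zeta$ is arbitrary, (10) holds in probability with $q=\bar q$. Take expectations in Claim 3. The expected overlap of two posterior samples is the second moment minus the mmse, which gives (a).

(b) Differentiating the Poisson law gives $\partial_\lambda\mathcal I=\sum_tp_tj_t$, where $j_t$ is the conditional information in one new label for task $t$. Gaussian maximum entropy gives $j_t\le\frac12\log(1+R_t/\sigma_t^2)$.

Revealing whether $\theta\in\mathcal G$ can only decrease $j_t$. It therefore suffices to prove the lower bound under the conditioned prior. Apply Claim 4 to the $2^T$ sign changes of the tasks. This gives
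$$\sum_tp_t\,E\big|E_x[f_t\tilde f_t]-(1-R_t)\big|\to0 .$$
Discard tasks of total mass $o(1)$, so that the summands here and in (G4) tend to zero uniformly in expectation. Take any sequence of remaining tasks along which $R_t\to R_*$ and $\sigma_t\to\sigma$.

By (F3), the values $f_t(x)$ of any fixed number of posterior samples converge jointly to standard Gaussians with pairwise covariance $1-R_*$. Now
$$j_t=-\tfrac12-E\log\mathcal Z,\qquad\mathcal Z=E_{\tilde\theta}\exp\big(-(y-\tilde f_t(x))^2/2\sigma_t^2\big)\in(0,1].$$
Each moment of $\mathcal Z$ involves finitely many posterior samples. So $\mathcal Z$ converges in law to the corresponding variable for a scalar Gaussian posterior of variance $R_*$. By Jensen's inequality, $\log\mathcal Z$ is bounded in $L^2$. Hence $j_t\to\frac12\log(1+R_*/\sigma^2)$. ∎

## Appendix D Proof of Theorem 1

Define
$$\Phi(\alpha,u)=\min_{0\le q\le\rho}\big\{\alpha\mathcal L(1-c(q))+\tfrac12\langle u,1-c(q)\rangle_p+J(q)\big\}.$$
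Steps 1–3 prove that
$$\mathcal I(\alpha,u,0)=\Phi(\alpha,u)+o(1)\tag{17}$$
along every bounded sequence $(\alpha,u)\ge0$, and hence uniformly on bounded sets.

**Step 1: The case $\alpha=0$.** Extend $\psi$ by
$$\psi(u,r)=\tfrac12\langle u,1\rangle_p+\tfrac12\langle r,\rho\rangle_p-\mathcal I(0,u,r).$$
This function is convex and Lipschitz in the supremum norm, with gradient $\frac12(1-R,\bar q)$. We must show that
$$\psi(u,0)=\max_q\big\{\tfrac12\langle u,c(q)\rangle_p-J(q)\big\}+o(1).$$

Every bounded point has an $S$-stable point just above it. To find one, add $j\varepsilon$ to all coordinates of $(u,r)$, for $0\le j<\varepsilon^{-1/2}$. The corresponding values of $\Delta$ sum to at most $C$, so one of them is $O(\sqrt\varepsilon)$.

For the upper bound, take the tangent plane at a stable point just above $(u,0)$. By Claim 5(a), uniformly over all $r'\ge0$,
$$\psi(0,r')\ge\psi(u,0)-\tfrac12\langle u,c(\bar q)\rangle_p+\tfrac12\langle r',\bar q\rangle_p-o(1).$$
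Optimizing over $r'$ gives $\psi(u,0)\le\frac12\langle u,c(\bar q)\rangle_p-J(\bar q)+o(1)$.

For the lower bound, let $q^*$ be a maximizer. Let $r^*$ be the weighted gradient of $q\mapsto\langle u,c(q)\rangle_p$ at $q^*$. It is bounded and nonnegative. Since $J$ is convex, $q^*$ also maximizes $\frac12\langle r^*,q\rangle_p-J(q)$. By (5),
$$\psi(0,r^*)=\tfrac12\langle r^*,q^*\rangle_p-J(q^*).$$
So $q^*/2$ is a subgradient of $\psi(0,\cdot)$ at $r^*$. Increasing one coordinate of $r^*$ at a time shows that $q^*\le\bar q(0,r^*)$.

At a stable point just above $(0,r^*)$, monotonicity of the mmse now gives $\bar q\ge q^*$. A power series with nonnegative coefficients is convex along increasing segments, so
$$\langle u,c(\bar q)\rangle_p\ge\langle u,c(q^*)\rangle_p+\langle r^*,\bar q-q^*\rangle_p.$$
The tangent plane at this stable point and Claim 5(a) yield
$$\psi(u,0)\ge\psi(0,r^*)+\tfrac12\langle u,c(\bar q)\rangle_p-\tfrac12\langle r^*,\bar q\rangle_p-o(1)\ge\tfrac12\langle u,c(q^*)\rangle_p-J(q^*)-o(1).$$

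**Step 2: From white noise to labels.** From now on $r=0$, and we omit it. For any $C^1$ path $v(s)\in[0,\infty)^T$,
$$\mathcal I(\alpha,v(0))=\mathcal I(0,v(\alpha))+\int_0^\alpha\big[\partial_\lambda\mathcal I-\tfrac12\langle\dot v,R\rangle_p\big](\alpha-s,v(s))\,ds.\tag{18}$$
If $\dot v_t=1/(\sigma_t^2+b_t)$, concavity gives
$$\mathcal L(b')\le\mathcal L(b)+\tfrac12\langle\dot v,b'-b\rangle_p\qquad\text{for all }b'\ge0.\tag{19}$$

For the upper bound, take $v(0)=u$ and the constant vector $b=1-c(q)$. By Claim 5(b) and (19), the integrand in (18) is at most $\mathcal L(b)-\frac12\langle\dot v,b\rangle_p$. By Step 1,
$$\mathcal I(0,v(\alpha))\le\tfrac12\langle u+\alpha\dot v,b\rangle_p+J(q)+o(1).$$
Adding these bounds and minimizing over $q$ gives $\mathcal I(\alpha,u)\le\Phi(\alpha,u)+o(1)$.

For the lower bound, let $v^j$ solve
$$\dot v_t=\frac1{\sigma_t^2+R_t(\alpha-s,v)},\qquad v^j(0)=u+j\varepsilon\mathbf 1,\qquad0\le j\le\varepsilon^{-1/2}.$$
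The right side is bounded, and for fixed $d$ it is Lipschitz in $v$ by (F4). It is also nondecreasing in every coordinate of $v$. Picard iteration therefore preserves the inequality $v^{j+1}(s)\ge v^j(s)+\varepsilon\mathbf 1$.

At each time $s$, the values of $\Delta$ for $\Sigma=S_f$ on the different paths consequently sum to at most $C$. Some path $v$ thus has $\int\Delta\,ds=O(\sqrt\varepsilon)$. Claim 5(b) holds along every stable sequence, so on this path we may replace $\partial_\lambda\mathcal I$ by $\mathcal L(R)$ in (18), with error $o(1)$.

Let $q$ attain $\Phi(0,v(\alpha))$, and put $b'=1-c(q)$. Step 1 and (19) give
$$\mathcal I(\alpha,u)\ge\tfrac12\langle u,b'\rangle_p+J(q)+\int_0^\alpha\big[\mathcal L(R)+\tfrac12\langle\dot v,b'-R\rangle_p\big]ds-o(1)\ge\Phi(\alpha,u)-o(1).$$

**Step 3: Lipschitz activations.** Mollify each nonzero $\bar h_\ell$, remove its constant and linear Hermite components, and restore its Gaussian $L^2$ norm. For any $\zeta>0$, this gives smooth activations satisfying (A2), with bounded second derivatives. They have the same $a_\ell$, uniformly bounded Lipschitz constants, and error at most $\zeta(1+|z|)$.

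The function $J$ is unchanged, and each $c_t$ changes by $O(\zeta)$. So $\Phi$ changes by $O(\zeta)$. By induction over the layers, $f_t(x)$ changes by $O(\zeta)$ in $L^2(\theta,x)$. By (F4), $\mathcal I$ then changes by $O(\zeta)$. These bounds are uniform in $d$, so (17) holds under (A2). Taking $u=0$ proves the first assertion of Theorem 1.

**Step 4: The risks.** Fix $\zeta>0$, and let $b$ be the indicator of the tasks with $R_t(\alpha,\zeta\mathbf 1)>\hat R_t(\alpha)$. By (F4) and (17),
$$\tfrac\zeta2\langle b,R(\alpha,\zeta\mathbf 1)\rangle_p\le\mathcal I(\alpha,\zeta b)-\mathcal I(\alpha,0)\le\tfrac\zeta2\langle b,\hat R(\alpha)\rangle_p+o(1).$$
Hence $\sum_tp_t\big(R_t(\alpha,\zeta\mathbf 1)-\hat R_t(\alpha)\big)_+\to0$.

We next remove the side observation, which we call $Y$. For a fresh example $(x,t,y)$ with $t\sim p$, put
$$j(\alpha)=I(y;Y\mid\mathcal D_\alpha,x,t)=\partial_\alpha\mathcal I(\alpha,0)-\partial_\alpha\mathcal I(\alpha,\zeta\mathbf 1).$$
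Then $\int_0^Aj\le\mathcal I(0,\zeta\mathbf 1)\le C\zeta$.

By Pinsker's inequality, the predictive laws of $y$ with and without $Y$ can be coupled so that they differ with probability at most $\sqrt{j/2}$. Since $Ey^4\le C$, their means differ by at most $Cj^{1/4}$ in mean square. That mean square equals $\sum_tp_t\big(R_t(\alpha,0)-R_t(\alpha,\zeta\mathbf 1)\big)$. Letting $d\to\infty$ and then $\zeta\to0$, we obtain
$$\int_0^A\sum_tp_t\big(R_t(\alpha)-\hat R_t(\alpha)\big)_+d\alpha\to0.\tag{20}$$

Finally, $\mathcal L(\hat R(\alpha))$ is a supergradient of the concave function $\Phi$, and $\Phi(0)=0$. The maximum entropy bound in Claim 5(b) needs no smoothness. Therefore
$$\int_0^A\mathcal L(\hat R)\,d\alpha=\Phi(A)=\mathcal I(A,0)+o(1)\le\int_0^A\mathcal L(R)\,d\alpha+o(1).$$
On the relevant range, the derivative of $b\mapsto\log(1+b/\sigma_t^2)$ lies between two positive constants. Together with (20), this forces the negative parts of $R_t-\hat R_t$ to vanish in the same sense. ∎

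## Appendix E Proof of Theorem 3

We work in $\mathcal H=L^2(p\otimes\mathcal N(0,I_d))$. Write $f=B^0x+f^\perp$, where $f^\perp=\sum_{k\ne0}B^k\phi^k$.

**(i)** We use a dimension argument, as in [20]. For $k\ne0$, the matrix $B^k$ is independent of $\phi^k$, and its columns are uncorrelated. The covariance operator of $B^k\phi^k$ is therefore a task matrix tensored with the kernel $k_k$ of Claim 1. That task matrix has trace at most $C$ and norm at most $C/\tau$. So the operator has Hilbert–Schmidt norm at most $C/(d\sqrt\tau)$.

Let $\Pi_F$ be the projection onto a subspace $F\subset\mathcal H$ that is independent of $\theta$. If $E\dim F=O(d^2)$, then
$$E\|\Pi_Ff^\perp\|^2\le\frac{C\sqrt{E\dim F}}{d\sqrt\tau}\to0.\tag{21}$$
Apply this to the $Td$-dimensional space of functions linear in $x$. By (8), $Ef_t(x)^2=1+o(1)$ uniformly in $t$. It follows that
$$\sum_tp_t\big|Ef^\perp_t(x)^2-\nu_t\big|\to0.\tag{22}$$

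A predictor linear in $N$ labels lies in a space of dimension at most $N$, determined by the inputs and their task indices. Let $F$ be the sum of this space and the linear functions. The risk is at least $E\|f^\perp\|^2-E\|\Pi_Ff^\perp\|^2=\bar\nu-o(1)$.

**(ii)** Let $F$ consist of the functions $Mx$, where the columns of $M$ lie in the sum of the ranges of the $\Omega^\ell$. It contains $B^0x$ and has dimension $o(d^2)$. For an orthonormal basis $(\varphi_m)$ of $F$, define
$$\hat f=\frac1{\alpha d^2}\sum_m\varphi_m\sum_iy_i\varphi_m(t_i,x_i).$$
Given $\theta$, its mean is $\Pi_Ff$. The function $\sum_m\varphi_m^2$ is $|x|^2$ times a function of $t$, and $E[y^2|x|^2\mid t]\le Cd$. So the expected variance of $\hat f$ is at most $C\dim F/(\alpha d^2)\to0$. By (21), $E\|\hat f-B^0x\|^2\to0$.

The GP with the true prior covariance is the best predictor linear in the labels. Its risk is therefore $\bar\nu+o(1)$. Comparing the Bayes predictor with $\hat f$ and using (22), we also get
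$$\sum_tp_t(R_t(\alpha)-\nu_t)_+\to0\qquad\text{for every }\alpha>0.\tag{23}$$

For the lower bound, let $r$ be bounded and supported on the inner indices. Condition on $\max_\ell\|U^\ell\|\le C$, which changes each mmse by $o(1)$. The inner signals are then centered and $(C/d)$-Lipschitz in $\theta$.

By (F1) and the Donsker–Varadhan inequality, the squared norm of their posterior mean is at most $C/d^2$ times the relative entropy of the posterior with respect to the prior. That relative entropy has expectation at most $Cd^2|r|$. Thus $\sum_{\ell,k}\bar q_{\ell k}\le C|r|+o(1)$, and integration gives $\psi(r)\le C|r|^2+o(1)$.

Let $q_{\rm in}$ be the inner part of $q$. Choosing $r$ to be a small multiple of $q_{\rm in}$ gives
$$J(q)\ge c|q_{\rm in}|^2-o(1).$$
On the other hand, $e_\ell\le m_\ell^2\le C|q_{\rm in}|^2$ for hidden $\ell$, so $1-c_t(q)\ge\nu_t-C|q_{\rm in}|^2$. For a small constant $\alpha_0$, these bounds give $\Phi(\alpha_0)\ge\alpha_0\mathcal L(\nu)-o(1)$. By Theorem 1 and the maximum entropy bound,
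$$\int_0^{\alpha_0}\mathcal L(R)\,d\alpha\ge\alpha_0\mathcal L(\nu)-o(1).$$
With (23), this implies $\int_0^{\alpha_0}\sum_tp_t|R_t-\nu_t|\,d\alpha\to0$. Monotonicity in $\alpha$ gives the assertion at each $\alpha<\alpha_0$.

**(iii)** The signals $S_\kappa$ have $O(d^2)$ coordinates in total. The Gaussian capacity bound gives $i(r)\le C\log(1+\langle r,\rho\rangle_p)$. For $\alpha\ge2$, take $q=(1-1/\alpha)\rho$. Then $1-c_t(q)\le C/\alpha$, and
$$J(q)\le\sup_{v\ge0}\big\{C\log(1+v)-v/(2\alpha)\big\}\le C'\log\alpha .$$
Hence $\Phi(\alpha)\le C\log\alpha$, and $\sum_tp_t\hat R_t(\alpha)\le C\alpha^{-1}\log\alpha$. For $\alpha\ge4$, apply Theorem 1 on $[\alpha/2,\alpha]$ and use the monotonicity of $R_t$. ∎
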